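\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\rsvm}{\mbox{\rm(R-SVM)}}
\newcommand{\odsvm}{\mbox{\rm(OD-SVM)}}
\newcommand{\rcm}{\mbox{\rm(R-CM)}}
\newcommand{\odcm}{\mbox{\rm(OD-CM)}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A short proof of the Representer Theorem\\ for robust SVM in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider maximum margin classification in a Banach space when each training point is only known to lie in a weakly compact convex set. We give a short proof of the uncertain Representer Theorem of Sbihi and Couellan, in its full generality. The proof consists of one chain of inequalities and one separation of a convex set from a ball. The classifier and its multipliers are written down explicitly, so that no constraint qualification, multiplier rule or subdifferential calculus is needed. The same argument yields strong duality, the geometric form of the problem and the description of closest pairs as Nash equilibria.
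\end{abstract}

\section{Introduction}

A Support Vector Machine (SVM) \cite{Vap} separates two classes of points by a hyperplane of largest margin. In a Hilbert space, the normal to this hyperplane is a linear combination of the training points that lie on the margin. Statements of this kind are called Representer Theorems. One was obtained in \cite{DerLee} for classification in Banach spaces, by means of semi-inner products.

When the data are uncertain, each point may be replaced by a set, all of which has to be classified correctly. Robust models have been much studied in Euclidean spaces, see for example \cite{XuEtAl}. In \cite{NguEtAl}, optimality conditions for a soft margin model with spherical uncertainty are derived from Lagrangian duality and Slater's condition. Sbihi and Couellan \cite{SbiCou} treat arbitrary Banach spaces and weakly compact convex uncertainty sets. Their main result is an uncertain Representer Theorem \cite[Theorem 1]{SbiCou}. Its proof, the only one we know of, goes through optimality conditions for general robust convex programs, which they develop in order to extend the duality theory of \cite{BecBen}.

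There is also a geometric approach to SVM. For exact data, the largest margin is half the distance between the convex hulls of the classes. This is shown in \cite{BenBre} for Euclidean spaces, and Banach spaces are considered in \cite{HeiEtAl,ZhoEtAl}. The argument closest to ours is the Euclidean one in \cite[Section 4.1.2]{Cat}, which builds the optimal hyperplane from the shortest vector in the difference of the two hulls.

The contribution of this note is to show that this classical idea proves the whole theorem of \cite{SbiCou}, with no theory of robust optimization. The shortest vector comes with an expansion in the data. The points of this expansion are the required realisation of the uncertainty, and its coefficients, once rescaled, are the multipliers. Section \ref{separation} recalls the separation argument we use. Section \ref{representer} proves the theorem, together with strong duality. The last two parts are not needed for that proof: Section \ref{geometry} recovers Theorems 2 and 3 of \cite{SbiCou}, and Section \ref{game} gives a short proof of the game theoretic result \cite[Theorem 4]{SbiCou}.

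\section{Problem statement}

Throughout, $X$ is a real Banach space, $X^*$ is its dual, and $\pr{x}{w}=w(x)$ for $x\in X$, $w\in X^*$. The data are nonempty sets $K_1,\dots,K_m\subset X$ with labels $y_1,\dots,y_m\in\{-1,1\}$. The robust SVM problem is
$$
\rsvm\qquad
\begin{array}{cl}
\displaystyle\min_{(w,b)\in X^*\times\R} & \frac12\|w\|^2\\
\mathrm{s.t.} & y_i(\pr{x_i}{w}+b)\geq 1,\quad x_i\in K_i,\ i=1,\dots,m.
\end{array}
$$
Put $K=\prod_{i=1}^m K_i$ and, for $\lambda\in\R^m_+$ and $x\in K$,
$$
s(\lambda,x)=\sum_{i=1}^m y_i\lambda_i x_i .
$$
The optimistic dual considered in \cite{SbiCou} is
$$
\odsvm\qquad
\begin{array}{cl}
\displaystyle\max_{(\lambda,x)\in\R^m_+\times K} & D(\lambda,x):=\sum_{i=1}^m\lambda_i-\frac12\|s(\lambda,x)\|^2\\
\mathrm{s.t.} & \sum_{i=1}^m y_i\lambda_i=0.
\end{array}
$$
No relation between the two problems is assumed in what follows.

\section{A separation detour}\label{separation}

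The duality mapping of $X$ is
$$
M(z)=\{w\in X^*:\pr{z}{w}=\|z\|^2=\|w\|^2\}.
$$
Since $\pr{z}{w}\leq\|z\|\|w\|\leq\frac12\|z\|^2+\frac12\|w\|^2$, we have
\begin{equation}\label{young}
\pr{z}{w}\leq\tfrac12\|z\|^2+\tfrac12\|w\|^2,\quad\mbox{with equality iff } w\in M(z).
\end{equation}

We use the Hahn--Banach theorem in its basic geometric form \cite[Theorem 3.4(a)]{Rud}: if $U,Z\subset X$ are disjoint nonempty convex sets and $U$ is open, then some $u\in X^*$ satisfies $\pr{a}{u}<\pr{z}{u}$ for all $a\in U$, $z\in Z$. The following consequence is standard in approximation theory \cite{DeuMas,Lue}.

\begin{lemma}\label{lem-sep}
Let $z_0\neq0$ be an element of least norm in a convex set $Z\subset X$. Then there is $u\in M(z_0)$ such that $\pr{z}{u}\geq\|z_0\|^2$ for all $z\in Z$.
\end{lemma}

\begin{proof}
Let $d=\|z_0\|$. Separate $U=\{a:\|a\|<d\}$ from $Z$ by a functional $u$, scaled so that $\|u\|=d$. The supremum of $u$ on $U$ is $d^2$, so $\pr{z}{u}\geq d^2$ on $Z$. As $\pr{z_0}{u}\leq\|z_0\|\|u\|=d^2$, we get $u\in M(z_0)$.
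\end{proof}

\section{The uncertain Representer theorem}\label{representer}

We write
\begin{itemize}
\item $I_\pm=\{i:y_i=\pm1\}$,
\item $K_\pm$ for the convex hull of $\bigcup_{i\in I_\pm}K_i$,
\item $\Lambda=\{\mu\in\R^m_+:\sum_{i\in I_+}\mu_i=\sum_{i\in I_-}\mu_i=1\}$.
\end{itemize}
When the $K_i$ are convex, the terms of a convex combination that come from the same $K_i$ can be merged into one. Hence
\begin{equation}\label{hull}
K_+-K_-=\{s(\mu,x):\mu\in\Lambda,\ x\in K\}.
\end{equation}

\begin{theorem}[{\cite[Theorem 1]{SbiCou}}]\label{thm-rep}
Let $K_1,\dots,K_m$ be convex and weakly compact, with $K_+\cap K_-=\emptyset$. Then $\rsvm$ has a minimizer. A pair $(w,b)$ is a minimizer if and only if, for some $\lambda\in\R^m_+$ and $x\in K$,
\begin{align}
&\max_{a\in K_i}\big(1-y_i(\pr{a}{w}+b)\big)\leq0,\quad i=1,\dots,m,\label{feas}\\
&w\in M(s(\lambda,x)),\label{rep}\\
&\textstyle\sum_{i=1}^m y_i\lambda_i=0,\label{bal}\\
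&\lambda_i\big(1-y_i(\pr{x_i}{w}+b)\big)=0,\quad i=1,\dots,m.\label{comp}
\end{align}
If $X$ is smooth, and in particular if $X^*$ is strictly convex, all minimizers have the same $w$.
\end{theorem}

Here $X$ is called smooth if each $M(z)$ is a single point, and $X^*$ is called strictly convex if its spheres contain no nontrivial segment. The second property implies the first. Indeed $M(z)=\{w:\|w\|\leq\|z\|,\ \pr{z}{w}=\|z\|^2\}$ is a nonempty convex subset of a sphere.

\begin{proof}
\emph{Step 1: an inequality.} Let $(w,b)$ be feasible for $\rsvm$ and $(\lambda,x)$ for $\odsvm$, which is what (\ref{feas}) and (\ref{bal}) say. With $s=s(\lambda,x)$,
\begin{equation}\label{chain}
\sum_{i}\lambda_i\ \leq\ \sum_{i}\lambda_iy_i(\pr{x_i}{w}+b)\ =\ \pr{s}{w}\ \leq\ \tfrac12\|s\|^2+\tfrac12\|w\|^2 .
\end{equation}
The first inequality holds term by term, so it is an equality iff (\ref{comp}) holds. By (\ref{young}), the second is an equality iff (\ref{rep}) holds. Thus, for feasible points,
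\begin{equation}\label{gap}
D(\lambda,x)\leq\tfrac12\|w\|^2,\quad\mbox{with equality iff (\ref{rep}) and (\ref{comp}) hold.}
\end{equation}

\emph{Step 2: feasible points $(w_0,b_0)$ and $(\lambda^0,x^0)$ that give equality.} If all the labels agree, take $(w_0,b_0)=(0,y_1)$, $\lambda^0=0$ and any $x^0\in K$. Otherwise $Z=K_+-K_-$ is nonempty and convex, and $0\notin Z$. It is weakly compact, being by (\ref{hull}) a continuous image of $\Lambda\times K$ for the weak topology. The norm, which is weakly lower semicontinuous, therefore attains on $Z$ a minimum $d>0$, say at
$$
z_0=p-q=s(\mu^0,x^0),\qquad p\in K_+,\quad q\in K_-,\quad (\mu^0,x^0)\in\Lambda\times K.
$$
Take $u$ from Lemma \ref{lem-sep} and set
$$
w_0=\frac{2}{d^2}\,u,\qquad \lambda^0=\frac{2}{d^2}\,\mu^0,\qquad b_0=1-\pr{p}{w_0}.
$$
Then $\pr{z}{w_0}\geq2$ on $Z$, with equality at $p-q$. In particular $b_0=-1-\pr{q}{w_0}$, and
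\begin{align*}
\pr{a}{w_0}+b_0&=\pr{a-q}{w_0}-1\geq1\qquad(a\in K_+),\\
-\pr{a}{w_0}-b_0&=\pr{p-a}{w_0}-1\geq1\qquad(a\in K_-).
\end{align*}
So $(w_0,b_0)$ is feasible, and $(\lambda^0,x^0)$ is feasible because $\mu^0\in\Lambda$. Finally $\sum_i\lambda^0_i=4/d^2$ and $\|s(\lambda^0,x^0)\|=\|w_0\|=2/d$, whence $D(\lambda^0,x^0)=2/d^2=\frac12\|w_0\|^2$.

\emph{Step 3: conclusion.} By (\ref{gap}), a feasible $(w,b)$ whose value equals that of some feasible $(\lambda,x)$ is a minimizer. This applies to $(w_0,b_0)$, and to every pair satisfying (\ref{feas})--(\ref{comp}). Conversely, any minimizer $(w,b)$ has $\frac12\|w\|^2=\frac12\|w_0\|^2=D(\lambda^0,x^0)$, so by (\ref{gap}) it satisfies (\ref{feas})--(\ref{comp}) with $(\lambda^0,x^0)$. In particular $w$ belongs to the fixed set $M(s(\lambda^0,x^0))$, which is a single point when $X$ is smooth.
\end{proof}

Robust strong duality has been proved along the way.

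\begin{corollary}\label{cor-dual}
In the setting of Theorem \ref{thm-rep}, suppose that both labels occur, and let $d$ be the distance between $K_+$ and $K_-$. Then $\rsvm$ and $\odsvm$ both attain the optimal value $2/d^2$. Any solutions $(w,b)$ and $(\lambda,x)$ of these problems satisfy (\ref{feas})--(\ref{comp}) and
$$
\sum_i\lambda_i=\|w\|^2=\|s(\lambda,x)\|^2=4/d^2 .
$$
\end{corollary}

\begin{proof}
The first assertion follows from (\ref{gap}) and Step 2. Any two solutions then give equality throughout (\ref{chain}), which is the second assertion.
\end{proof}

\begin{remark}
The proof in \cite{SbiCou} also uses the weak compactness of $K_\pm$ and a separation theorem, in order to find a Slater point. It then needs a weak* existence theorem for minimizers, the multiplier rule for convex programs in Banach spaces, a formula for the subdifferential of a supremum, an argument removing the closed convex hull from that formula, and the subdifferential of $\frac12\|\cdot\|^2$ on $X^*$. None of these five steps occurs above. The reason is that $Z$ is separated from the largest open ball about $0$ that misses it, so that the separating functional is already optimal.
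\end{remark}

\section{Duality and geometry of the robust classifier}\label{geometry}

In this section the assumptions of Corollary \ref{cor-dual} are in force. The robust form of the C-Margin problem of \cite{BenBre} is
$$
\rcm\qquad
\begin{array}{cl}
\displaystyle\min_{(w,\alpha,\beta)\in X^*\times\R^2} & \frac12\|w\|^2-(\alpha-\beta)\\
\mathrm{s.t.} & \pr{x_i}{w}\geq\alpha,\quad x_i\in K_i,\ i\in I_+,\\
 & \pr{x_i}{w}\leq\beta,\quad x_i\in K_i,\ i\in I_-,
\end{array}
$$
and its optimistic dual is
$$
\odcm\qquad\max_{(\mu,x)\in\Lambda\times K}\ -\tfrac12\|s(\mu,x)\|^2 .
$$
By (\ref{hull}), the latter asks for closest points of $K_+$ and $K_-$, and its value is $-d^2/2$.

\begin{theorem}[{\cite[Theorems 2 and 3]{SbiCou}}]
The problem $\rcm$ attains its optimal value, which is $-d^2/2$. Furthermore:
\begin{enumerate}
\item A feasible $(w,\alpha,\beta)$ is a minimizer iff there is $(\mu,x)\in\Lambda\times K$ with $w\in M(s(\mu,x))$ and
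\begin{equation}\label{comp2}
\mu_i(\alpha-\pr{x_i}{w})=0\quad(i\in I_+),\qquad \mu_i(\beta-\pr{x_i}{w})=0\quad(i\in I_-).
\end{equation}
\item If $(w,b)$ solves $\rsvm$, $(\lambda,x)$ solves $\odsvm$ and $\tau=2/\sum_i\lambda_i$, then $(\tau w,\tau(1-b),\tau(-1-b))$ solves $\rcm$ and $(\tau\lambda,x)$ solves $\odcm$.
\item If $(w,\alpha,\beta)$ solves $\rcm$, $(\mu,x)$ solves $\odcm$ and $t=2/(\alpha-\beta)$, then $(tw,-t(\alpha+\beta)/2)$ solves $\rsvm$ and $(t\mu,x)$ solves $\odsvm$.
\end{enumerate}
\end{theorem}

\begin{proof}
For feasible points and $s=s(\mu,x)$, the chain (\ref{chain}) is replaced by
\begin{equation}\label{chain2}
\alpha-\beta\ \leq\ \pr{s}{w}\ \leq\ \tfrac12\|s\|^2+\tfrac12\|w\|^2,
\end{equation}
with equality throughout iff (\ref{comp2}) holds and $w\in M(s)$. In the notation of Step 2, the triple $(u,\pr{p}{u},\pr{q}{u})$ is feasible, since $p-q$ minimizes $u$ on $K_+-K_-$. Together with $(\mu^0,x^0)$, it makes each member of (\ref{chain2}) equal to $d^2$. The optimal value and item 1 follow as in Step 3.

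In item 2, Corollary \ref{cor-dual} gives $\tau=d^2/2$ and $\|\tau w\|=\|s(\tau\lambda,x)\|=d$. By substitution, both new points are feasible with value $-d^2/2$. In item 3, we have $\|s\|=d$ and equality in (\ref{chain2}), so $\|w\|=d$ and $t=2/d^2$. By substitution, both new points are feasible with value $2/d^2$.
\end{proof}

\section{Game theoretic interpretation of closest pairs}\label{game}

Let $X$ be smooth, so that $M$ can be viewed as a map from $X$ to $X^*$, and let $C_1,C_2\subset X$ be disjoint nonempty closed convex sets. The following game is studied in \cite{SbiCou}, after the Euclidean model of \cite{Cou}. Player $i$ chooses $x_i\in C_i$ and receives $v_i(x_1,x_2)=\dist(C_i,H(x_1,x_2))$, where
$$
H(x_1,x_2)=\Big\{a\in X:\Big\langle a-\frac{x_1+x_2}{2},\,M(x_1-x_2)\Big\rangle=0\Big\}
$$
and $\dist(A,B)=\inf\{\|a-b\|:a\in A,\ b\in B\}$. Since $M(-z)=-M(z)$, the roles of the players are symmetric. A pair is a Nash equilibrium if each player's choice maximizes that player's payoff, the other choice being fixed. For $w\neq0$, the definition of the dual norm gives $\inf\{\|h\|:\pr{h}{w}=\gamma\}=|\gamma|/\|w\|$. Therefore
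\begin{equation}\label{disthyp}
\dist\big(c,\{a:\pr{a}{w}=\gamma\}\big)=|\pr{c}{w}-\gamma|/\|w\| .
\end{equation}

\begin{theorem}[{\cite[Theorem 4]{SbiCou}}]\label{thm-game}
Let $X$ be smooth and reflexive. A pair $(x_1,x_2)\in C_1\times C_2$ is a Nash equilibrium iff $\|x_1-x_2\|=\dist(C_1,C_2)$. Each player then receives $\frac12\|x_1-x_2\|$.
\end{theorem}

The proof rests on the fact that best replies are nearest points.

\begin{lemma}\label{lem-reply}
For $(x_1,x_2)\in C_1\times C_2$ we have $v_1(x_1,x_2)\leq\frac12\dist(x_2,C_1)$, with equality iff $x_1$ is a nearest point to $x_2$ in $C_1$. The same holds with the players exchanged.
\end{lemma}

\begin{proof}
Put $w=M(x_1-x_2)$, $r=\|x_1-x_2\|$ and $\delta=\dist(x_2,C_1)$, so that $\|w\|=r\geq\delta>0$. By (\ref{disthyp}), the distance from a point $c$ to $H(x_1,x_2)$ is $|\varphi(c)|$, where
$$
\varphi(c)=\frac{\pr{c-x_2}{w}}{r}-\frac r2\ \leq\ \|c-x_2\|-\frac r2 .
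$$
The set $\varphi(C_1)$ is an interval containing $\varphi(x_1)=r/2>0$, so $v_1=\max\{0,\inf_{C_1}\varphi\}$. If $r>\delta$, this gives $v_1\leq\max\{0,\delta-r/2\}<\delta/2$. If $r=\delta$, apply Lemma \ref{lem-sep} to $C_1-x_2$ and $z_0=x_1-x_2$. By smoothness $u=w$, so $\varphi\geq r/2$ on $C_1$ and $v_1=\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-game}]
Nearest points in $C_1$ and $C_2$ exist, because bounded closed convex subsets of a reflexive space are weakly compact. By Lemma \ref{lem-reply}, $(x_1,x_2)$ is thus an equilibrium iff each $x_i$ is a nearest point in $C_i$ to the other one, and both payoffs are then $r/2$, where $r=\|x_1-x_2\|$. A closest pair clearly has this property. Conversely, the property says that $x_1-x_2$ has least norm in both $C_1-x_2$ and $x_1-C_2$. Lemma \ref{lem-sep} gives the same functional $w=M(x_1-x_2)$ for these two sets. For all $c_1\in C_1$ and $c_2\in C_2$ we obtain
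$$
r\|c_1-c_2\|\geq\pr{c_1-c_2}{w}=\pr{c_1-x_2}{w}+\pr{x_1-c_2}{w}-r^2\geq r^2 .
$$
Hence $r=\dist(C_1,C_2)$.
\end{proof}

The last step, from mutually nearest points to closest pairs, is a known fact and is part of \cite[Lemma 2]{SbiCou}. It goes back to \cite{CheGol} in Hilbert spaces; see \cite{Pai,ReeCen} for closest pairs in normed spaces.

\section{Conclusion}

The uncertain Representer Theorem of \cite{SbiCou} can be read off from a shortest vector of $K_+-K_-$. Its expansion gives the multipliers and the realisation of the uncertainty, a supporting functional gives the classifier, and the chain (\ref{chain}) shows that both are optimal. Existence, uniqueness, the optimality conditions and strong duality are obtained together, in any Banach space. The results of \cite{SbiCou} on general robust convex programs and on the non separable case are not used here, and we have not reproved them.

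\end{document}
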